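# A Short Proof of the Null Limit of the Penalized Likelihood Ratio Test in Generalized Partial Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Zhu (2020) proved that the penalized likelihood ratio statistic for testing that all coefficients of a generalized partial functional linear model vanish is asymptotically normal under the null hypothesis. We give a short, self-contained proof of this theorem and of the Bahadur representation behind it. The variation of the sample Hessian over a ball is dominated by a single random operator, so a variance calculation replaces empirical process theory. We retain their eigensystem and information conditions and their fourth-moment conditions, and require no exponential moments. Their rate conditions for the test reduce to $h\to0$ and $nh^3\to\infty$, where $h^{-1}$ is the order of the effective dimension. Under their additional conditions for joint normality, the same representation gives the limit law of the scalar estimators and a linear functional of the slope estimator. It shows that the asymptotic independence of the two needs one further hypothesis.

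**Keywords and phrases:** Bahadur representation, functional data, Hilbert–Schmidt norm, Lindeberg replacement, penalized likelihood ratio test.

## 1. Introduction

When a scalar outcome is recorded together with a curve and a vector of covariates, a first question is whether either predictor has any effect. Li and Zhu (2020), hereafter LZ, addressed this question with a penalized likelihood ratio test, working in the roughness regularization framework of Yuan and Cai (2010) and Cai and Yuan (2012). Their main result, Theorem 4, gives the null limit distribution of the test statistic. It rests on a convergence rate and a joint Bahadur representation, their Theorems 1 and 2.

LZ build on Shang and Cheng (2015), who treated the model without scalar covariates. That approach compares the penalized norm with the $L^2$ norm through a growth bound on the eigenfunctions. It then uses a uniform concentration inequality for a Hilbert-valued empirical process indexed by a Sobolev ball, together with exponential tail conditions. To include scalar covariates, LZ further assume that their projection on the curve is linear, with rapidly decaying coefficients. The resulting theorem has about ten conditions on the smoothing parameter.

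We prove Theorems 1, 2 and 4 of LZ without these devices, under weaker hypotheses (Assumptions 1–3 below). The first two need $h\to0$ and $nh^2\to\infty$. The test needs $nh^3\to\infty$ and, as in LZ, a bounded conditional fourth moment of the score. The proof has three parts.

1. On a ball around the true parameter, the change in the Hessian is bounded by one average of independent rank-one operators, which does not depend on the point in the ball. Its mean and variance are bounded by fourth moments.
2. One contraction argument then gives existence of the estimator, its rate, the Bahadur representation and the quadratic expansion of the likelihood ratio.
3. The leading term is the squared norm of a sum of independent vectors, which can be replaced one at a time by Gaussian vectors. The scalar covariates add only $p$ rows and columns to the covariance operator, and these need not be computed.

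Most of the tools are known. The contraction argument appears in Yuan and Jennrich (1998) and Kuchibhotla (2018, Theorem 2.1), and contractions are also used by Shang and Cheng (2013). Hilbert–Schmidt bounds for sample covariance operators are standard in regularized least squares (Caponnetto and De Vito (2007)), and Yuan and Cai (2010) exploit the same fourth-moment condition as we do. Marteau-Ferey et al. (2019) compare Hessians for self-concordant losses under boundedness assumptions. Spokoiny (2017) obtains Fisher and Wilks expansions, under other conditions, with the same thresholds in the effective dimension. The replacement method is due to Lindeberg (1922). For Gaussian approximation of squared norms, see Xu, Zhang and Wu (2014) and Pouzo (2015). Our contribution is to show that the dominating operator in Lemma 2 and the dimension count in Lemma 1 make these elementary tools sufficient. None of the cited results is used in the proofs of our theorems.

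Section 2 sets up the model. Section 3 states the assumptions, the Bahadur representation and, as a by-product, a corrected form of Theorem 3 of LZ. Section 4 states the main theorem, and Section 5 discusses the conditions. All proofs are in the Supplementary Material that follows Section 5.

## 2. Model and Inner Products

We observe $n$ independent copies of $(Y,U)$, where $U=(X,Z)\in L^2[0,1]\times\mathbb R^p$. Their law does not depend on $n$. Let $H^m$ be the Sobolev space of order $m>1/2$ on $[0,1]$. For $\theta=(\gamma,\beta)\in\mathcal H=\mathbb R^p\times H^m$, write
$$\eta_\theta=Z^\top\gamma+\int_0^1X(t)\beta(t)\,dt .$$
The model is $E(Y|U)=F(\eta_{\theta_0})$, with a known link $F$ and $\theta_0=(\gamma_0,\beta_0)$. Given a log-likelihood or quasi-likelihood $\ell(y;\eta)$, the estimator $\hat\theta=(\hat\gamma,\hat\beta)$ maximizes
$$\ell_{n,\lambda}(\theta)=\frac1n\sum_{i=1}^n\ell(Y_i;\eta_{\theta,i})-\frac\lambda2J(\beta,\beta),\qquad J(\beta_1,\beta_2)=\int_0^1\beta_1^{(m)}\beta_2^{(m)} ,$$
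where $\lambda=\lambda_n\in(0,1]$ is nonrandom. Primes on $\ell$ denote derivatives in $\eta$. Put
$$\epsilon=\ell'(Y;\eta_{\theta_0}),\qquad I=I(U)=-E\{\ell''(Y;\eta_{\theta_0})\,|\,U\},\qquad V(\beta_1,\beta_2)=E\Big\{I\int X\beta_1\int X\beta_2\Big\}.$$
We use the inner products of LZ on $H^m$ and $\mathcal H$:
$$\langle\beta_1,\beta_2\rangle_1=V(\beta_1,\beta_2)+\lambda J(\beta_1,\beta_2),\qquad
\langle\theta_1,\theta_2\rangle=E(I\eta_{\theta_1}\eta_{\theta_2})+\lambda J(\beta_1,\beta_2).$$
Their norms are $\|\cdot\|_1$ and $\|\cdot\|$. Define vectors $R_{(x,z)}$ and operators $\Sigma$ and $P$ by
$$\langle R_{(x,z)},\theta\rangle=z^\top\gamma+\int x\beta,\qquad
\langle\Sigma\theta_1,\theta_2\rangle=E(I\eta_{\theta_1}\eta_{\theta_2}),\qquad
\langle P\theta_1,\theta_2\rangle=\lambda J(\beta_1,\beta_2).\tag{2.1}$$
Lemma 1 shows that they exist. Both operators are positive semidefinite, and $\Sigma+P=\mathrm{id}$. We write $R=R_U$, $R_i=R_{U_i}$ and $(R\otimes R)\theta=\langle R,\theta\rangle R$. Constants implicit in $\lesssim$ and $\asymp$ do not depend on $n$, $\lambda$ or the free variables of an inequality.

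## 3. Theoretical Results

Let $L_2=\sup_\eta|\ell''(Y;\eta)|$, $L_3=\sup_\eta|\ell'''(Y;\eta)|$ and $G=E(IZ|X)/E(I|X)$. Below, $M$ and $C_\ell$ are finite constants.

**Assumption 1.** *The function $\ell(y;\cdot)$ is concave and of class $C^3$. Almost surely,*
$$E(L_2^2|U)\le M,\quad E(L_3|U)\le C_\ell,\quad M^{-1}\le I\le M,\quad E(\epsilon|U)=0,\quad E(\epsilon^2|U)=I .$$

**Assumption 2.** *Under $\langle\cdot,\cdot\rangle_1$, $H^m$ is a reproducing kernel Hilbert space. It has a complete system $\{\varphi_v\}_{v\ge1}$ with $V(\varphi_u,\varphi_v)=\delta_{uv}$ and $J(\varphi_u,\varphi_v)=\rho_v\delta_{uv}$, where $1+\rho_v\asymp v^{2k}$ for some $k>1/2$.*

**Assumption 3.** *The moments $E\|X\|_{L^2}^2$ and $E|Z|^4$ are finite, the matrix $\Omega_1=E\{I(Z-G)(Z-G)^\top\}$ is positive definite, and*
$$E\Big(\int X\beta\Big)^4\le M\Big\{E\Big(\int X\beta\Big)^2\Big\}^2\qquad\text{for all }\beta\in H^m .$$

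These follow from the assumptions of LZ. Our Assumption 1 weakens their Assumption 2. Our Assumption 2 is their Assumption 3, with the eigenfunction expansion they attach to it, but without the bound $\|\varphi_v\|_{L^2}\lesssim v^a$, $a\ge0$. Our Assumption 3 is implied by their Assumptions 4–6.

Set
$$h=\lambda^{1/(2k)},\qquad w_v=(1+\lambda\rho_v)^{-1},\qquad N_l=\sum_vw_v^l\quad(l=1,2),\qquad b_v=V(\beta_0,\varphi_v).$$
Since $w_v\asymp\{1+(hv)^{2k}\}^{-1}$, comparison with an integral gives $N_1\asymp N_2\asymp h^{-1}$.

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(a) $\|\theta\|^2\asymp|\gamma|^2+\|\beta\|_1^2$. The space $\mathcal H$ is a separable Hilbert space, and the objects in (2.1) exist.*

*(b) $|\operatorname{tr}\Sigma^l-N_l|\le lp$ for $l=1,2$.*

*(c) $E\langle R,\theta\rangle^4\lesssim\|\theta\|^4$ and $E\|R\|^4\lesssim h^{-2}$.*

*(d) $\|P\theta_0\|^2\asymp\lambda^2\sum_vw_v\rho_v^2b_v^2$, which is $o(\lambda)$ as $\lambda\to0$.*

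The gradient and negative Hessian of $\ell_{n,\lambda}$ are
$$S_{n,\lambda}(\theta)=\frac1n\sum_{i=1}^n\ell'(Y_i;\langle R_i,\theta\rangle)R_i-P\theta,\qquad
H_n(\theta)=-\frac1n\sum_{i=1}^n\ell''(Y_i;\langle R_i,\theta\rangle)R_i\otimes R_i+P .$$
In particular,
$$S:=S_{n,\lambda}(\theta_0)=n^{-1/2}W-P\theta_0,\qquad W=n^{-1/2}\sum_{i=1}^n\epsilon_iR_i,\tag{3.1}$$
and $W$ has mean zero and covariance $\Sigma$. The next lemma is the only uniform estimate that we need.

**Lemma 2.** *Let $\Delta(r)=\sup_{\|\theta-\theta_0\|\le r}\|H_n(\theta)-\mathrm{id}\|_{\rm op}$. Under Assumptions 1–3, for all $r>0$,*
$$E\Delta(r)\lesssim n^{-1/2}h^{-1}+C_\ell\,rh^{-1/2}.$$

Define
$$s_n=(nh)^{-1/2}+\|P\theta_0\|,\qquad \delta_n=n^{-1/2}h^{-1}+C_\ell\,s_nh^{-1/2}.$$

**Theorem 1.** *Let Assumptions 1–3 hold, with $h\to0$ and $nh^2\to\infty$. With probability tending to one, $\ell_{n,\lambda}$ has a unique maximizer $\hat\theta$. Moreover,*
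$$\|\hat\theta-\theta_0\|=O_p(s_n),\qquad \|\hat\theta-\theta_0-S\|=O_p(\delta_ns_n),\tag{3.2}$$
$$2\{\ell_{n,\lambda}(\hat\theta)-\ell_{n,\lambda}(\theta_0)\}=\|S\|^2+O_p(\delta_ns_n^2).\tag{3.3}$$

By Lemma 1(d), $s_n\lesssim r_n:=(nh)^{-1/2}+h^k$, the rate in Theorem 1 of LZ. The remainder in their Theorem 2 is
$$a_n=n^{-1/2}h^{-\{a+3/2-1/(4m)\}}r_n(\log n)^2(\log\log n)^{1/2}+C_\ell h^{-1/2}r_n^2 .$$
As $a+3/2-1/(4m)>1$, we have $\delta_ns_n\lesssim a_n$. Both of their theorems assume $h\to0$ and $nh^2\to\infty$, so both are contained in (3.2).

The rest of this section is not needed for the test. Fix $x_0\in L^2[0,1]$, $x_0\ne0$, and put $x_v^0=\int x_0\varphi_v$ and $\sigma_{x_0}^2=\sum_v(w_vx_v^0)^2$. Suppose, as LZ do, that $G_j=\int X\tilde\beta_j$ with $\tilde\beta_j\in L^2[0,1]$ for $j\le p$. Let $g_v=(V(\tilde\beta_j,\varphi_v))_{j\le p}\in\mathbb R^p$, and define
$$q=\begin{cases}0,&\text{if }\sum_v(x_v^0)^2=\infty,\\[2pt] \{\sum_v(x_v^0)^2\}^{-1/2}\sum_vx_v^0g_v,&\text{otherwise.}\end{cases}$$

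**Theorem 2.** *Let Assumptions 1–3 hold, with $G$ of the above form. Suppose that $E\epsilon^{12}<\infty$, $\sum_v\rho_v^2b_v^2<\infty$, $\|R_{(x_0,0)}\|=O(\sigma_{x_0})$, $nh^3\to\infty$ and $nh^{4k}\to0$. Then*
$$\sqrt n\begin{pmatrix}\hat\gamma-\gamma_0\\ \sigma_{x_0}^{-1}\int x_0(\hat\beta-\beta_0)\end{pmatrix}\xrightarrow{d}
N\left(0,\begin{pmatrix}\Omega_1^{-1}&-\Omega_1^{-1}q\\-q^\top\Omega_1^{-1}&1+q^\top\Omega_1^{-1}q\end{pmatrix}\right).$$

These hypotheses follow from those of Theorem 3 of LZ. In particular, their condition $na_n^2\to0$ forces $nh^3\to\infty$. Their block-diagonal limit is obtained exactly when $q=0$, for instance when $\sigma_{x_0}\to\infty$.

The condition $q=0$ is absent from their statement and is not automatic. Take the linear model with standard normal errors, $\beta_0=0$ and $X$ a Brownian motion. Let $Z=\int X\varphi_1+Z'$, with $Z'$ an independent standard normal variable, and let $x_0(t)=E\{X(t)\int X\varphi_1\}$. Then $x_v^0=g_v=\delta_{1v}$, so their decay condition (3.10) and the bound on $R_{(x_0,0)}$ hold. However, $q=\Omega_1=1$, and the limiting correlation is $-1/\sqrt2$.

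## 4. Hypothesis Testing

The statistic for $H_0:\theta=\theta_0$ is
$$T_P=2n\{\ell_{n,\lambda}(\hat\theta)-\ell_{n,\lambda}(\theta_0)\}.$$
LZ take $\theta_0=0$. In our notation, their constants are $\sigma^2=N_1/N_2$ and $u_n=N_1^2/N_2$. By (3.1) and (3.3), the leading term of $T_P$ is then $\|W\|^2$.

**Lemma 3.** *Let Assumptions 1–3 hold, with $E(\epsilon^4|U)\le M$ almost surely. If $h\to0$ and $nh\to\infty$, then*
$$\frac{\|W\|^2-\operatorname{tr}\Sigma}{(2\operatorname{tr}\Sigma^2)^{1/2}}\xrightarrow{d}N(0,1).$$

**Theorem 3 (main theorem).** *Let Assumptions 1–3 hold, with $E(\epsilon^4|U)\le M$ almost surely. Suppose that $h\to0$ and $nh^3\to\infty$.*

*(a) Under $H_0$ with $\theta_0=0$,*
$$\frac{\sigma^2T_P-(u_n+p\sigma^2)}{(2u_n+2p\sigma^2)^{1/2}}\xrightarrow{d}N(0,1).\tag{4.1}$$

*(b) Under $H_0$ with any fixed $\theta_0\in\mathcal H$, if also $nh^{2k+1}=O(1)$, then (4.1) holds with $T_P-n\|P\theta_0\|^2$ in place of $T_P$.*

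Formula (4.1) is the conclusion of Theorem 4 of LZ, written in standardized form. One of their hypotheses is $nr_n^3\to0$, and $nr_n^3\ge(nh^3)^{-1/2}$. Hence part (a) contains their theorem in full.

The recentering in (b) is of the kind used by Shang and Cheng (2013, 2015). By Lemma 1(d), it is negligible if $\sum_v\rho_v^2b_v^2<\infty$. It cannot always be omitted. If $nh^{2k+1}=1$ and $\rho_vb_v^2=v^{-5/4}$ for large $v$, then $n\|P\theta_0\|^2\gtrsim h^{-3/4}$, whereas $T_P$ fluctuates on the scale $h^{-1/2}$.

## 5. Discussion

Each rate condition has one role. The condition $nh^2\to\infty$ makes the Hessian close to the identity. The condition $nh^3\to\infty$ makes the error in the quadratic expansion smaller than the fluctuations of the statistic. Finally, $h\to0$ sends the effective dimension to infinity, which produces the normal limit.

The last point also explains why the test needs neither linearity of $G$ nor decay of its coefficients. Once $\Omega_1$ is positive definite, the scalar covariates change the centering and the squared scale by bounded amounts, while both diverge. In particular, the terms $p\sigma^2$ in (4.1) do not affect the limit. We have considered only simple null hypotheses, fixed $p$, nonrandom $\lambda$ and fully observed curves.

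## Supplementary Material

Sections S1–S5 contain the whole proof of the main theorem. Section S6 proves Theorem 2.

### S1. Proof of Lemma 1

(a) Since $E\{I(Z-G)|X\}=0$,
$$E(I\eta_\theta^2)=\gamma^\top\Omega_1\gamma+E\Big\{I\Big(\gamma^\top G+\int X\beta\Big)^2\Big\}\gtrsim|\gamma|^2 .\tag{S.1}$$
From $\int X\beta=\eta_\theta-Z^\top\gamma$ we then get $V(\beta,\beta)\lesssim E(I\eta_\theta^2)$. The triangle inequality supplies the reverse bound in
$$E(I\eta_\theta^2)\asymp|\gamma|^2+V(\beta,\beta).\tag{S.2}$$
Adding $\lambda J(\beta,\beta)$ gives the norm equivalence, so $\mathcal H$ is complete and separable. Convergence in a reproducing kernel Hilbert space implies pointwise convergence. The inclusion of $(H^m,\|\cdot\|_1)$ in $L^2$ therefore has a closed graph and is bounded. The Riesz theorem now gives (2.1).

(b) The vectors $e_v=(0,w_v^{1/2}\varphi_v)$, $v\ge1$, form an orthonormal basis of $\{0\}\times H^m$. Add $p$ vectors to obtain an orthonormal basis $\mathcal B$ of $\mathcal H$. Apart from $p$ rows and $p$ columns, the matrix of $\Sigma$ in this basis is $\operatorname{diag}(w_v)$. Every row and column has Euclidean norm at most $\|\Sigma\|_{\rm op}\le1$. Summing the diagonal entries, and then the squares of all entries, proves (b).

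(c) Assumption 3, the bound $I\ge M^{-1}$ and (S.2) give
$$E\langle R,\theta\rangle^4\lesssim|\gamma|^4+V(\beta,\beta)^2\lesssim\langle\Sigma\theta,\theta\rangle^2\le\|\theta\|^4 .$$
By Parseval's identity and Minkowski's inequality,
$$(E\|R\|^4)^{1/2}\le\sum_{e\in\mathcal B}(E\langle R,e\rangle^4)^{1/2}\lesssim\operatorname{tr}\Sigma\lesssim h^{-1}.$$

(d) By (a) and expansion in the basis $\{w_v^{1/2}\varphi_v\}$,
$$\|P\theta_0\|^2\asymp\sup_{\|\beta\|_1\le1}\{\lambda J(\beta_0,\beta)\}^2=\lambda^2\sum_vw_v\rho_v^2b_v^2=\lambda\sum_v(1-w_v)\rho_vb_v^2 .$$
The last sum tends to zero by dominated convergence, because $\sum_v\rho_vb_v^2=J(\beta_0,\beta_0)<\infty$. ∎

### S2. Proof of Lemma 2

For a scalar weight $\omega=\omega(Y,U)$ with $|\omega|\le L_2$, put $K(\omega)=n^{-1}\sum_i\omega_iR_i\otimes R_i$. This is an average of independent, identically distributed elements of the Hilbert space of Hilbert–Schmidt operators, and $\|R\otimes R\|_{\rm HS}=\|R\|^2$. Hence
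$$E\|K(\omega)-EK(\omega)\|_{\rm HS}^2\le n^{-1}E(L_2^2\|R\|^4)\lesssim(nh^2)^{-1}.\tag{S.3}$$
We apply this to the two weights
$$\omega^\circ=-\ell''(Y;\langle R,\theta_0\rangle),\qquad \bar\omega=\min\{L_2,\ rL_3\|R\|\}.$$

For the first, $EK(\omega^\circ)=\Sigma$, so $H_n(\theta_0)-\mathrm{id}=K(\omega^\circ)-EK(\omega^\circ)$.

For the second, note that $\ell''(Y;\cdot)$ takes values in $[-L_2,0]$ and is $L_3$-Lipschitz. Whenever $\|\theta-\theta_0\|\le r$, we therefore have
$$|\ell''(Y;\langle R,\theta\rangle)-\ell''(Y;\langle R,\theta_0\rangle)|\le\bar\omega .$$
It follows that $|\langle\{H_n(\theta)-H_n(\theta_0)\}e,e\rangle|\le\langle K(\bar\omega)e,e\rangle$ for every $e\in\mathcal H$. These operators are self-adjoint, so $\|H_n(\theta)-H_n(\theta_0)\|_{\rm op}\le\|K(\bar\omega)\|_{\rm op}$ throughout the ball. Thus
$$\Delta(r)\le\|K(\omega^\circ)-EK(\omega^\circ)\|_{\rm HS}+\|K(\bar\omega)-EK(\bar\omega)\|_{\rm HS}+\|EK(\bar\omega)\|_{\rm op}.$$
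By (S.3), the first two terms have expectation $\lesssim n^{-1/2}h^{-1}$. For the third, let $\|e\|=1$. Lemma 1(c) gives
$$E(\bar\omega\langle R,e\rangle^2)\le C_\ell\,rE(\|R\|\langle R,e\rangle^2)\le C_\ell\,r(E\|R\|^2)^{1/2}(E\langle R,e\rangle^4)^{1/2}\lesssim C_\ell\,rh^{-1/2}.\qquad∎$$

### S3. Proof of Theorem 1

By (3.1) and Lemma 1,
$$E\|S\|^2=n^{-1}\operatorname{tr}\Sigma+\|P\theta_0\|^2\lesssim s_n^2,\qquad \delta_n\lesssim n^{-1/2}h^{-1}+h^{k-1/2}\to0 .$$
Fix $c\ge1$, and put $r=cs_n$ and $\Delta=\Delta(r)$. Lemma 2 gives $E\Delta\lesssim c\delta_n$. By Markov's inequality, the event $\{\|S\|\le r/2,\ \Delta\le1/2\}$ fails with probability $\lesssim c^{-2}+c\delta_n$. We work on this event.

The map $\Gamma(d)=d+S_{n,\lambda}(\theta_0+d)$ has derivative $\mathrm{id}-H_n(\theta_0+d)$, and $\Gamma(0)=S$. It is therefore $\Delta$-Lipschitz on the ball $\|d\|\le r$ and maps that ball into itself. By Banach's theorem it has a fixed point $\hat d$, and
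$$\|\hat d\|\le r,\qquad\|\hat d-S\|=\|\Gamma(\hat d)-\Gamma(0)\|\le\Delta r.\tag{S.4}$$
The point $\hat\theta=\theta_0+\hat d$ is stationary for the concave function $\ell_{n,\lambda}$, so it is a global maximizer. It is the only one, because $H_n(\hat\theta)$ is positive definite.

By Taylor's theorem, for some $\bar\theta$ between $\theta_0$ and $\hat\theta$,
$$\begin{aligned}2\{\ell_{n,\lambda}(\hat\theta)-\ell_{n,\lambda}(\theta_0)\}&=2\langle S,\hat d\rangle-\langle H_n(\bar\theta)\hat d,\hat d\rangle\\&=\|S\|^2-\|\hat d-S\|^2-\langle\{H_n(\bar\theta)-\mathrm{id}\}\hat d,\hat d\rangle .\end{aligned}$$
This differs from $\|S\|^2$ by at most $2\Delta r^2$. Since $\Delta=O_p(\delta_n)$ for each fixed $c$, and $c$ can be arbitrarily large, this bound and (S.4) prove (3.3) and (3.2). ∎

### S4. Proof of Lemma 3

Put $\tau=(2\operatorname{tr}\Sigma^2)^{1/2}\asymp h^{-1/2}$ and $\xi_i=\epsilon_iR_i$. Let $\zeta_1,\dots,\zeta_n$ be independent $N(0,\Sigma)$ vectors, independent of the data. They exist because $\Sigma$ has finite trace. Each vector $\xi$ among the $\xi_i$ and $\zeta_i$ has mean zero and covariance $\Sigma$, and satisfies
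$$E\langle\xi,\theta\rangle^4\lesssim\|\theta\|^4,\qquad E\|\xi\|^4\lesssim h^{-2}.\tag{S.5}$$
For $\xi_i$, this follows from Lemma 1(c) and $E(\epsilon^4|U)\le M$. For $\zeta_i$, the two moments are at most $3\|\theta\|^4$ and $3(\operatorname{tr}\Sigma)^2$.

Let $W_j=n^{-1/2}(\sum_{i<j}\zeta_i+\sum_{i>j}\xi_i)$. In the expansion of $E\|W_j\|^4$, any term in which some index occurs exactly once vanishes. At most $3n^2$ terms remain, so $E\|W_j\|^4\lesssim h^{-2}$. For $\xi\in\{\xi_j,\zeta_j\}$, write
$$\frac{\|W_j+n^{-1/2}\xi\|^2}{\tau}=\frac{\|W_j\|^2}{\tau}+A+B,\qquad A=\frac{2\langle W_j,\xi\rangle}{\tau\sqrt n},\quad B=\frac{\|\xi\|^2}{\tau n}.$$
Since $\xi$ is independent of $W_j$, (S.5) gives $EA^4\lesssim n^{-2}$ and $EB^2\lesssim n^{-2}h^{-1}$.

Fix $t\in\mathbb R$. Expanding first $e^{\mathrm itB}$ and then $e^{\mathrm itA}$, we obtain
$$e^{\mathrm it(A+B)}=1+\mathrm itA-\tfrac12t^2A^2+\mathrm itB+O(|A|^3+|A|B+B^2),$$
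with a constant depending only on $t$. Given $W_j$, the means of $A$, $A^2$ and $B$ depend only on the mean and covariance of $\xi$, so they agree for $\xi_j$ and $\zeta_j$. Replacing $\xi_j$ by $\zeta_j$ therefore changes $E\exp(\mathrm it\|W_j+n^{-1/2}\xi\|^2/\tau)$ by
$$O(n^{-3/2}+n^{-3/2}h^{-1/2}+n^{-2}h^{-1}).$$
Summing over $j$, and using $n^{-1/2}\sum_i\zeta_i\sim N(0,\Sigma)$, we find
$$\big|Ee^{\mathrm it\|W\|^2/\tau}-Ee^{\mathrm it\|\zeta_1\|^2/\tau}\big|=O\{(nh)^{-1/2}\}\to0 .$$

Finally, $\|\zeta_1\|^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues $\mu_v\in[0,1]$ of $\Sigma$. The logarithm of the characteristic function of $(\|\zeta_1\|^2-\operatorname{tr}\Sigma)/\tau$ is
$$\sum_v\Big\{-\frac12\log\Big(1-\frac{2\mathrm it\mu_v}\tau\Big)-\frac{\mathrm it\mu_v}\tau\Big\}=-\frac{t^2}2+O\Big(\tau^{-3}\sum_v\mu_v^3\Big)=-\frac{t^2}2+O(\tau^{-1}).$$
As $\tau\to\infty$, the lemma follows. ∎

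### S5. Proof of Theorem 3

In both cases, $n\|P\theta_0\|^2=o(h^{-1})$. This is trivial in (a), and in (b) it follows from Lemma 1(d) and $n\lambda=O(h^{-1})$. Hence $s_n\asymp(nh)^{-1/2}$ and
$$n\delta_ns_n^2\lesssim n^{-1/2}h^{-2}=(nh^3)^{-1/2}h^{-1/2}=o(h^{-1/2}).$$
By (3.1) and (3.3),
$$T:=T_P-n\|P\theta_0\|^2=\|W\|^2-2\sqrt n\langle W,P\theta_0\rangle+o_p(h^{-1/2}).$$
The cross term has mean zero and variance at most $4n\|P\theta_0\|^2=o(h^{-1})$. Thus $T=\|W\|^2+o_p(h^{-1/2})$.

By the definitions of $\sigma^2$ and $u_n$,
$$\frac{\sigma^2T-(u_n+p\sigma^2)}{(2u_n+2p\sigma^2)^{1/2}}=\frac{T-(N_1+p)}{\{2(N_2+p/\sigma^2)\}^{1/2}} .$$
Lemma 1(b) and $\sigma^2\ge1$ show that $N_1+p=\operatorname{tr}\Sigma+O(1)$ and $N_2+p/\sigma^2=\operatorname{tr}\Sigma^2+O(1)$. Since $\operatorname{tr}\Sigma^2\asymp h^{-1}\to\infty$, Lemma 3 and Slutsky's lemma complete the proof. ∎

### S6. Proof of Theorem 2

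Fix $(z,c)\in\mathbb R^p\times\mathbb R$, not both zero, and write $R^*=R_{(cx_0/\sigma_{x_0},\,z)}=(\gamma^*,\sum_v\beta_v^*\varphi_v)$. The hypothesis on $x_0$ and Lemma 1(a) give $\|R^*\|=O(1)$ and $|\gamma^*|=O(1)$. By Lemma 1(d), $\sqrt n\|P\theta_0\|\lesssim\sqrt n\lambda\to0$. Hence $\sqrt n\delta_ns_n\lesssim(nh^3)^{-1/2}\to0$, and Theorem 1 yields
$$\sqrt n\langle R^*,\hat\theta-\theta_0\rangle=n^{-1/2}\sum_i\epsilon_i\langle R_i,R^*\rangle+o_p(1).$$
The summands are centered, and their third absolute moments are at most $(E\epsilon^{12})^{1/4}(E\langle R,R^*\rangle^4)^{3/4}=O(1)$. By Lyapunov's theorem and the Cramér–Wold device, it suffices to find the limit of their variance $\langle\Sigma R^*,R^*\rangle$.

The variables $\int X\varphi_v$ are orthonormal for the weight $I$. Their closed span contains each $G_j$, because $H^m$ is dense in $L^2$. So $G=\sum_vg_v\int X\varphi_v$ with $\sum_v|g_v|^2<\infty$, and (S.1) becomes
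$$\langle\Sigma R^*,R^*\rangle=\gamma^{*\top}\Omega_1\gamma^*+\sum_vd_v^2,\qquad d_v=\beta_v^*+g_v^\top\gamma^* .$$
Taking inner products of $R^*$ with $(\gamma,0)$ and with $(0,\varphi_v)$ gives
$$\Omega_1\gamma^*+\sum_vd_vg_v=z,\qquad d_v=cy_v+(1-w_v)g_v^\top\gamma^*,\qquad\text{where }y_v=w_vx_v^0/\sigma_{x_0}.$$
Here $y=(y_v)$ is a unit vector in $\ell^2$, and $d-cy\to0$ in $\ell^2$ by dominated convergence. In particular, $\sum_vd_v^2\to c^2$.

By monotone convergence, $\sigma_{x_0}^2\to\sum_v(x_v^0)^2$. Thus $y$ converges coordinatewise, and hence weakly, to $x^0/\|x^0\|_{\ell^2}$ if $x^0\in\ell^2$, and to zero otherwise. In either case $\sum_vy_vg_v\to q$, so $\gamma^*\to\Omega_1^{-1}(z-cq)$. The variance tends to $(z-cq)^\top\Omega_1^{-1}(z-cq)+c^2$, which is the quadratic form of the stated covariance matrix. ∎
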